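\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Flat Band-Limited Functions: Sharp Volume Bounds and a Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the size of the set of band-limited functions with a small supremum.
On $S^{2}$, for any set of $W$ degrees in $[L/4,L]$, we prove that the
reciprocals of the volume radius and of the normalized mean width of the
sup-norm unit ball both equal $\sqrt{2\log (L/W)}+O(1)$. On a closed manifold
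of dimension $d\geq 2$, we bound these two quantities for \emph{every}
subspace of a band of width $1\leq W\leq L$ at frequency $L$. They tend to
zero, at an explicit rate, once the dimension of the subspace is much larger
than $L^{(d-1)/2}W^{(d+1)/2}$. This threshold and the leading constant are
attained on every manifold when $W\geq L^{\varepsilon }$, and by
eigenfunctions on $S^{3}$. We deduce small ball asymptotics at fixed levels
for random spherical harmonics, and the existence of subspaces of almost full
dimension which contain no flat harmonic. We do not decide whether $S^{2}$
carries a uniformly bounded sequence of normalized harmonics.

\begin{itemize}
\item Keywords and Phrases: Spherical Random Fields, Suprema, Flat
Polynomials, Mean Width, Small Ball Probabilities, Spectral Clusters

\item AMS Classification: 60G60; 58J50, 52A23, 33C55
\end{itemize}
\end{abstract}

\section{Introduction}

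A random band-limited function has a supremum which diverges slowly with its
frequency. This paper is about how far the supremum can be lowered by choosing
the function with more care. Let $\M$ be a closed connected Riemannian
manifold of dimension $d\geq 2$, the main example being $S^{2}$. All $L^{p}$
norms refer to the volume measure $\mu $, normalized to have mass one. Let $E$
be a space of real continuous functions with orthonormal basis
$\varphi _{1},\dots ,\varphi _{k}$. Its Gaussian field and its sup-norm unit
ball are
\[
T=T_{E}:=\frac{1}{\sqrt{k}}\sum_{i=1}^{k}\zeta _{i}\varphi _{i},\qquad
K_{E}:=\{f\in E:\Vert f\Vert _{\infty }\leq 1\},
\]
where $\zeta $ is a standard Gaussian vector. Write $B_{E}$ for the $L^{2}$
unit ball of $E$, and $\theta :=T/\Vert T\Vert _{2}$ for a uniform point of
its boundary. The \emph{volume radius} and the (normalized) \emph{mean width}
of $K_{E}$ are
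\[
v(E):=\left( \frac{\mathrm{vol}\,K_{E}}{\mathrm{vol}\,B_{E}}\right) ^{1/k}
=\left( \EE\Vert \theta \Vert _{\infty }^{-k}\right) ^{1/k},\qquad
w(E):=\EE\max_{f\in K_{E}}\langle f,\theta \rangle .
\]
The inequalities of Urysohn (see \cite{AGM}) and Jensen give
\begin{equation}
1\leq \frac{1}{w(E)}\leq \frac{1}{v(E)}\leq \EE\Vert \theta \Vert _{\infty }.
\label{chain}
\end{equation}
Up to a constant factor, $1/v(E)$ is the lowest level below which the supremum
of $\theta $ can be kept at a cost in probability exponential in $k$. The
width measures how well a bounded function can correlate with a typical one.

The last term in (\ref{chain}) is well understood for whole bands. For needlet
fields on $S^{2}$ at frequency $L$, Marinucci and Vadlamani \cite{MV} showed
that the supremum is asymptotically between $\sqrt{4\log L}$ and a constant
multiple of it, in mean and almost surely. For random waves on manifolds, see
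\cite{BL}, \cite{CH}.

The two middle terms govern the standard existence proofs for \emph{flat}
functions, those with $\Vert f\Vert _{\infty }\leq C\Vert f\Vert _{2}$. For
trigonometric polynomials of degree at most $L$, the volume radius is bounded
below \cite{Kashin}, and exponentially many choices of signs give flat
polynomials (\cite{Spencer}, \cite{Gluskin}). The logarithm in the random
bound is thus easy to remove in a wide band. For eigenfunctions, the question
is much more delicate. Flat spherical harmonics exist on odd-dimensional
spheres (\cite{RW}, \cite{Bourgain85}), and bounded orthonormal bases have
recently been obtained on $S^{d}$ for all $d\geq 3$ \cite{HWZZ}. On $S^{2}$,
where Toth and Zelditch \cite{TZ} asked for such a basis, we know only of a
conditional construction of flat harmonics from Gaussian beams, due to Han
(see the account in \cite{HWZZ}).

It is therefore natural to ask where $1/v$ and $1/w$ lie between $1$ and
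$\sqrt{\log L}$ when the band is narrow, and whether a well chosen subspace
can behave like the trigonometric polynomials. Let $1\leq W\leq L$, with $W$
an integer. Call $\lambda \geq 0$ the frequency of a solution of
$\Delta f=-\lambda ^{2}f$, write $\HH_{\ell }$ for the spherical harmonics of
degree $\ell $, and set
\[
k_{0}:=L^{\frac{d-1}{2}}W^{\frac{d+1}{2}},\qquad
\tau (k):=\sqrt{\frac{4}{d-1}\log _{+}\frac{k}{k_{0}}}.
\]
Our main result is the following.

\begin{theorem}
\label{main}Let $\HH$ be spanned by the eigenfunctions whose frequencies lie
in a union of $W$ unit intervals contained in $[0,2L]$.

(a) There is a constant $C$, depending only on $\M$, such that every nonzero
subspace $E\subset \HH$ satisfies
\[
\frac{1}{v(E)}\geq \frac{1}{w(E)}\geq \tau (\dim E)-C.
\]

(b) Let $\varepsilon ,\eta >0$, and assume that the band is $(L,L+W]$ with
$W\geq L^{\varepsilon }$. There is $C=C(\M,\varepsilon ,\eta )$ such that,
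for $L\geq C$ and $1\leq k\leq \dim \HH$, some $E\subset \HH$ of dimension at
least $k$ satisfies $1/v(E)\leq (1+\eta )\tau (k)+C$.

(c) Let $\M=S^{3}$ and $\HH=\HH_{\ell }$, with $L=\ell $ and $W=1$. For
$1\leq k\leq \dim \HH$, some $E\subset \HH$ of dimension at least $k$
satisfies $1/v(E)\leq \tau (k)+C$, where $C$ is absolute.
\end{theorem}

For a whole band on $S^{2}$, the answer depends only on the number of degrees
which are present. The next statement ranges from a single eigenspace to the
full frequency support of a needlet. Put $I(a):=(a^{2}-1)/2-\log a$.

\begin{theorem}
\label{sphere}Let $\M=S^{2}$, let $\Lambda $ be any set of $W\geq 1$ integers
in $[L/4,L]$, and put $E=\bigoplus_{\ell \in \Lambda }\HH_{\ell }$,
$k=\dim E$ and $\tau =\sqrt{2\log (L/W)}$. Then
\begin{equation}
\frac{1}{v(E)}=\tau +O(1),\qquad \frac{1}{w(E)}=\tau +O(1).  \label{vw}
\end{equation}
If $\tau $ exceeds an absolute constant and $1\leq t\leq \tau $, then
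\begin{align}
\log \PP\Big(\sup_{x\in S^{2}}T(x)\leq t\Big)& =-k\left\{ I(t/\tau
)+O(1/\tau )\right\} ,  \label{small} \\
\EE\min_{f\in tK_{E}}\Vert T-f\Vert _{2}& =1-t/\tau +O(1/\tau ),
\label{clip}
\end{align}
and (\ref{small}) also holds for $|T|$. All implied constants are absolute.
\end{theorem}

By (\ref{clip}), when $L/W\rightarrow \infty $ the peaks of the field can be
cut down to height $\tau $ at a negligible cost in $L^{2}$, without leaving
the band. Below that height, nothing does asymptotically better than
multiplying the whole field by a constant. For the Gaussian harmonic
$T_{\ell }$ of degree $\ell $ and a fixed level $t\geq 1$, (\ref{small})
becomes
\[
\log \PP\Big(\sup_{x\in S^{2}}T_{\ell }(x)\leq t\Big)
=-\ell \log \log \ell -\ell \log \frac{2}{et^{2}}+o(\ell ).
\]
There are also consequences in which no Gaussian field appears.

\begin{corollary}
\label{cor}Let $E\subset \HH$ and $C$ be as in Theorem \ref{main}(a), and let
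$k=\dim E$.

(a) For $1\leq j<k$, there is a subspace of codimension at most $j$ in $E$ on
which every function satisfies
\[
\Vert f\Vert _{\infty }\geq \sqrt{(j-1)/k}\;(\tau (k)-C)\,\Vert f\Vert _{2}.
\]

(b) If $t\geq 1$ and $t/\tau (k)\rightarrow 0$, then for any orthonormal basis
of $E$ at most $2^{o(k)}$ choices of signs satisfy
$\Vert \sum_{i}\pm \varphi _{i}\Vert _{\infty }\leq t\sqrt{k}$.

(c) On $S^{2}$, let $f_{\ell }$, $\ell \geq 2$, be a random element of
$\HH_{\ell }$ with a rotation-invariant log-concave density and
$\EE f_{\ell }(x)^{2}=1$. Then, for an absolute constant $C^{\prime }$ and all
$t>0$,
\[
\PP(\Vert f_{\ell }\Vert _{\infty }\leq t)\leq
\big(C^{\prime }t/\sqrt{\log \ell }\big)^{2\ell +1}.
\]
In particular
$\liminf_{\ell }\Vert f_{\ell }\Vert _{\infty }/\sqrt{\log \ell }\geq
1/C^{\prime }$ almost surely.
\end{corollary}

Part (c) has no analogue for a full band $[L/4,L]$. There, by (\ref{vw}), a
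uniform point of $K_{E}$ is a bounded, isotropic, log-concave field whose
variance stays away from zero.

Our upper bound on the width comes from reconstructing a field from its high
excursion sets. Testing against a nonlinear function with small $L^{1}$ norm
is the idea behind Riesz products. The closest results known to us concern
hyperbolic crosses: the volume estimates of Kashin and Temlyakov \cite{KT},
and the recent small ball bounds of Bilyk, Neumayer and Ullrich \cite{BNU}.
The recovery of a vector from thresholded measurements is familiar from
one-bit compressed sensing \cite{PV}, and we use the Hermite expansion of
excursion sets as in \cite{MW}. The lower bound on the volume follows
Gluskin's method \cite{Gluskin}. The extremal subspaces are thickened versions
of Knapp's example and of the holomorphic polynomials of \cite{RW}.

Section 2 contains the upper bounds for $v$ and $w$, Section 3 the lower
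bounds, and Section 4 the remaining statements.

To summarize the case of $\HH_{\ell }$ on $S^{2}$: a subspace can have volume
radius bounded below only if its dimension is $O(\sqrt{\ell })$, which is the
number of Gaussian beams needed to cover the sphere. It can have
$1/v=o(\sqrt{\log \ell })$ only if its dimension is at most
$\ell ^{1/2+o(1)}$. We do not know whether such subspaces exist, and our
results do not exclude isolated flat harmonics.

\section{Excursion Sets and Upper Bounds}

The result of this section uses nothing about $\M$ except that $\mu $ is a
probability measure.

\begin{proposition}
\label{upper}Let $p>2$, $R\geq 1$ and $\dim E=k$. Assume that
\begin{equation}
\Vert f\Vert _{p}^{p}\leq R^{-1}k^{p/2-1}\Vert f\Vert _{2}^{p}\quad
\text{for all }f\in E.  \label{Lp}
\end{equation}
Then $1/w(E)\geq \sqrt{2\log R}-C_{p}$, where $C_{p}$ depends only on $p$. If
moreover $T$ has constant variance and all elements of $E$ have integral zero,
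the same bound holds for the mean width of
\[
K_{E}^{+}:=\{f\in E:\sup f\leq 1,\ \Vert f\Vert _{2}\leq 1\}.
\]
\end{proposition}

\begin{proof}
Put $u:=\sqrt{2\log R}-1$. Both widths are at most one, so we may assume that
$u$ is large in terms of $p$. Let $P$ be the orthogonal projection onto $E$.
For $f\in K_{E}$ and any $h\in L^{2}$,
\begin{equation}
\langle f,T\rangle =\langle f,h\rangle -\langle f,P(h-T)\rangle \leq
\Vert h\Vert _{1}+\Vert P(h-T)\Vert _{2}.  \label{dual}
\end{equation}
We look for a random $h$ which makes the first term about $1/u$ and the second
negligible.

Let $Z$ be a standard Gaussian variable with density $\phi $, and let $H_{n}$
be the monic Hermite polynomials. For $n\geq 1$ we have
$\EE\mathbf{1}_{\{Z>u\}}H_{n}(Z)=H_{n-1}(u)\phi (u)$, and hence
\[
\psi _{+}(z):=\frac{\mathbf{1}_{\{z>u\}}}{\phi (u)}
=m_{u}+z+\sum_{n\geq 2}\frac{H_{n-1}(u)}{n!}H_{n}(z),\qquad
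m_{u}:=\frac{\PP(Z>u)}{\phi (u)}\leq \frac{1}{u}.
\]
The numbers $b_{n}:=H_{n-1}(u)^{2}/n!$ satisfy
\begin{equation}
b_{n}\leq C_{n}u^{2n},\qquad \sum_{n\geq 2}b_{n}\leq \EE\psi _{+}(Z)^{2}
=\frac{m_{u}}{\phi (u)}\leq e^{u^{2}/2}.  \label{bn}
\end{equation}
Let $\psi $ be the odd part of $\psi _{+}$, so that $\EE|\psi (Z)|=m_{u}$.

Write $\Gamma (x,y):=\EE T(x)T(y)$ and $\sigma (x)^{2}:=\Gamma (x,x)$. The
kernel of $P$ is $k\Gamma $, which gives
\begin{equation}
\int \sigma ^{2}d\mu =1,\qquad \Gamma (x,\cdot )\in E,\qquad
\Vert \Gamma (x,\cdot )\Vert _{2}^{2}=\sigma (x)^{2}/k.  \label{kernel}
\end{equation}
Let $G:=\{x:u^{-2}\leq \sigma (x)\leq u^{2}\}$. Define
$h:=\sigma \psi (T/\sigma )$ on $G$, and $h:=T$ elsewhere. Outside $G$ we have
$\sigma \leq u^{-2}(1+\sigma ^{2})$, whence
\begin{equation}
\EE\Vert h\Vert _{1}\leq m_{u}\int_{G}\sigma \,d\mu +\int_{G^{c}}\sigma
\,d\mu \leq \frac{1}{u}+\frac{2}{u^{2}}.  \label{L1}
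\end{equation}

On $G\times G$, introduce the correlation and the measure
\[
\rho (x,y):=\frac{\Gamma (x,y)}{\sigma (x)\sigma (y)},\qquad
d\nu :=k\,\sigma (x)^{2}\sigma (y)^{2}\,d\mu (x)\,d\mu (y).
\]
Standard Gaussian variables with correlation $\rho $ satisfy
$\EE H_{n}(Z)H_{n^{\prime }}(Z^{\prime })=\delta _{nn^{\prime }}n!\rho ^{n}$.
The linear term of $h$ is exactly $T$, so that
\begin{equation}
\EE\Vert P(h-T)\Vert _{2}^{2}=\sum_{n\geq 3,\ n\text{ odd}}b_{n}\int \rho
^{n+1}d\nu \leq \sum_{n\geq 2}b_{n}\int |\rho |^{n+1}d\nu .  \label{chaos}
\end{equation}
By (\ref{kernel}), $\int \rho ^{2}d\nu \leq 1$. Applying (\ref{Lp}) to
$\Gamma (x,\cdot )$, we also obtain
\[
\int |\rho |^{p}d\nu \leq ku^{4(p-2)}\int_{G}\Vert \Gamma (x,\cdot )\Vert
_{p}^{p}\,d\mu (x)\leq \frac{u^{4(p-2)}}{R}\int_{G}\sigma ^{p}d\mu \leq
\frac{u^{6p}}{R}=:\delta ,
\]
and $\delta \leq 1$ because $u$ is large. Since $|\rho |\leq 1$, the terms of
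(\ref{chaos}) with $n+1\geq p$ contribute at most
\[
e^{u^{2}/2}\delta =u^{6p}e^{-u-1/2}.
\]
For each of the finitely many other terms, H\"{o}lder's inequality for the
measure $\rho ^{2}d\nu $ gives
$\int |\rho |^{n+1}d\nu \leq \delta ^{(n-1)/(p-2)}$. By (\ref{bn}), these
terms contribute at most $C_{p}u^{2p}\delta ^{1/(p-2)}$. The right-hand side
of (\ref{chaos}) is therefore at most $u^{-4}$ for large $u$.

As $\theta $ and $\Vert T\Vert _{2}$ are independent, (\ref{dual}) and
(\ref{L1}) now yield
\[
w(E)\,\EE\Vert T\Vert _{2}=\EE\max_{f\in K_{E}}\langle f,T\rangle \leq
\frac{1}{u}+\frac{3}{u^{2}}.
\]
The Gaussian Poincar\'{e} inequality gives $\EE\Vert T\Vert _{2}\geq 1-1/k$.
Moreover, (\ref{Lp}) forces $R\leq k^{p/2-1}$, so that $k\geq u$. Hence
$1/w(E)\geq u-C_{p}$.

For the last assertion we have $\sigma \equiv 1$, and we take
$h:=\psi _{+}(T)$. This function is nonnegative, so (\ref{dual}) holds for
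$f\in K_{E}^{+}$. We have $\EE\Vert h\Vert _{1}=m_{u}$, and $P$ annihilates
the constant $m_{u}$. Thus $\EE\Vert P(h-T)\Vert _{2}^{2}$ is again bounded by
the right-hand side of (\ref{chaos}), and we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take $p=2(d+1)/(d-1)$. Sogge's theorem \cite{Sogge} states that
$\Vert f\Vert _{p}\leq CL^{1/p}\Vert f\Vert _{2}$ when the frequencies of $f$
lie in a unit interval contained in $[0,2L]$. Split $f\in \HH$ into at most
$W$ orthogonal pieces of this kind. The Cauchy--Schwarz inequality gives
\[
\Vert f\Vert _{p}^{p}\leq CLW^{p/2}\Vert f\Vert _{2}^{p}
=Ck_{0}^{2/(d-1)}\Vert f\Vert _{2}^{p}.
\]
Since $p/2-1=2/(d-1)$, every $k$-dimensional $E\subset \HH$ satisfies
(\ref{Lp}) with $R=C^{-1}(k/k_{0})^{2/(d-1)}$. If $R\geq 1$ we apply
Proposition \ref{upper}. Otherwise $\tau (k)$ is bounded and there is nothing
to prove.
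\end{proof}

\section{Coverings and Lower Bounds}

We shall use two elementary facts. First, among sets of given volume, the
centred ball has the largest Gaussian measure. Second, Chernoff's bound gives
\begin{equation}
\PP(\Vert T\Vert _{2}\leq a)\leq e^{-kI(a)}\leq e^{-k(1-a)^{2}},\qquad
0<a\leq 1.  \label{chi}
\end{equation}

\begin{proposition}
\label{lower}Let $\dim E=k$ and $1\leq \sigma _{\ast }\leq 2$. Let
$Y_{1},\dots ,Y_{m}$ be processes indexed by $[0,1]^{d+1}$ and linear in
$\zeta $, such that
\[
\EE Y_{i}(y)^{2}\leq \sigma _{\ast }^{2},\qquad
\EE(Y_{i}(y)-Y_{i}(y^{\prime }))^{2}\leq D^{2}|y-y^{\prime }|^{2},
\]
and $\Vert T\Vert _{\infty }\leq \max_{i}\sup |Y_{i}|$. Put
$s:=\sqrt{2\log _{+}(m/k)}+4$. Then, with $C=C(d,D)$,
\begin{equation}
\PP(\Vert T\Vert _{\infty }\leq \sigma _{\ast }s+C)\geq e^{-k/s^{2}},\qquad
\frac{1}{v(E)}\leq \sigma _{\ast }s+C.  \label{low}
\end{equation}
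\end{proposition}

\begin{proof}
Dudley's entropy bound gives $\EE\sup |Y_{i}|\leq C_{0}=C_{0}(d,D)$. With
$u:=\sigma _{\ast }s+C_{0}$, the Borell-TIS inequality gives
$\PP(\sup |Y_{i}|>u)\leq e^{-s^{2}/2}$; see \cite{AT} for both results.
Symmetric convex sets are positively correlated under a centred Gaussian
measure \cite{Royen}, and so
\[
\PP(T\in uK_{E})\geq (1-e^{-s^{2}/2})^{m}\geq \exp (-2me^{-s^{2}/2})\geq
e^{-k/s^{2}}.
\]
In the last step we used $me^{-s^{2}/2}\leq ke^{8-4s}$ and $s\geq 4$. On the
other hand, $\PP(T\in uK_{E})\leq \PP(\Vert T\Vert _{2}\leq u\,v(E))$. By
(\ref{chi}) it follows that $u\,v(E)\geq 1-1/s$, which proves the claim.
\end{proof}

Consider first a space $E$ with frequencies at most $2L$, whose field has
variance at most $\sigma _{\ast }^{2}\leq 4$. Its elements satisfy
$\Vert f\Vert _{\infty }\leq \sigma _{\ast }\sqrt{k}\Vert f\Vert _{2}$, as well
as Bernstein's inequality
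$\Vert \nabla f\Vert _{\infty }\leq CL\Vert f\Vert _{\infty }$ (see
\cite{FM}). Therefore
\[
\EE(T(x)-T(y))^{2}=\frac{1}{k}\max_{f\in B_{E}}|f(x)-f(y)|^{2}\leq
CL^{2}\,\mathrm{dist}(x,y)^{2}.
\]
We may thus take for the $Y_{i}$ the restrictions of $T$ to $m=O(L^{d})$
coordinate cubes of side $1/L$, and we obtain
\begin{equation}
1/v(E)\leq \sigma _{\ast }\sqrt{2\log _{+}(L^{d}/k)}+C.  \label{whole}
\end{equation}

\begin{proof}[Proof of (\ref{vw})]
Here $\sigma _{\ast }=1$ by isotropy, and $LW/2\leq k\leq 3LW$. Both
$L^{2}/k$ and $(k/k_{0})^{2}$ are then comparable to $L/W$. The claim follows
from (\ref{whole}) and Theorem \ref{main}(a).
\end{proof}

For subspaces of smaller dimension, cubes of side $1/L$ are too numerous.
Instead, we arrange that $T=\mathrm{Re}\,F$, where $F$ is a single rapid
oscillation times a slowly varying envelope. The last parameter of the $Y_{i}$
will account for the phase.\medskip

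\begin{proof}[Proof of Theorem \ref{main}(c)]
Identify $S^{3}$ with $SU(2)$, and let $X_{1},X_{2},X_{3}$ be orthonormal
left-invariant vector fields. On $\HH_{\ell }$ we have
$X_{1}^{2}+X_{2}^{2}+X_{3}^{2}=-\ell (\ell +2)$. The complexification of
$\HH_{\ell }$ is the orthogonal sum of the spaces $V_{q}$,
$0\leq q\leq \ell $, on which $X_{3}=i(\ell -2q)$. Each of them has dimension
$\ell +1$ and is invariant under left translations.

Let $Q:=\lceil k/(2\ell +2)\rceil $. If $Q>\ell /2$, we take $E=\HH_{\ell }$
and use (\ref{whole}) with $\sigma _{\ast }=1$. Otherwise, let
$V:=\bigoplus_{q<Q}V_{q}$ and $E:=\mathrm{Re}\,V$. Since $V$ is orthogonal to
its conjugate, $\dim E=2Q(\ell +1)\geq k$. Also $T=\mathrm{Re}\,F$, where $F$
is the circular Gaussian field of $V$ with $\EE|F(x)|^{2}=2$. Its law is
left-invariant, and $\ell (\ell +2)-(\ell -2q)^{2}\leq 4\ell Q$ for $q<Q$.
Hence, at every point,
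\begin{equation}
\EE|X_{1}F|^{2}+\EE|X_{2}F|^{2}\leq 8\ell Q,\qquad
\EE|(X_{3}-i\ell )F|^{2}\leq 8Q^{2}.  \label{env}
\end{equation}

Put $r:=(\ell Q)^{-1/2}$ and consider the cells
\[
x(y):=x\exp (y_{1}X_{1}+y_{2}X_{2})\exp (y_{3}X_{3}),\qquad
|y_{1}|,|y_{2}|\leq r,\quad |y_{3}|\leq 1/Q.
\]
The sphere is covered by $m=O(\ell Q^{2})$ such cells. Indeed, take
$O(r^{-2})$ Hopf fibres $x\exp (\mathbb{R}X_{3})$ which come within distance
$r$ of every point, and $O(Q)$ equally spaced centres on each. These suffice
because conjugation by $\exp (y_{3}X_{3})$ rotates the plane spanned by
$X_{1},X_{2}$.

To each cell we attach the process
\[
Y(y,y_{4}):=\mathrm{Re}\left\{ e^{2\pi iy_{4}}e^{-i\ell y_{3}}F(x(y))\right\}
,\qquad 0\leq y_{4}\leq 1.
\]
It has unit variance, and its supremum is that of $|F|$ on the cell. Each of
$\partial _{y_{1}}$ and $\partial _{y_{2}}$ acts on $F$ as a unit combination
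of $X_{1},X_{2}$ plus a vector of length $O(r)$. By (\ref{env}), the
corresponding derivatives of $Y$ have standard deviation
$O(\sqrt{\ell Q}+\ell r)=O(1/r)$, while that of $\partial _{y_{3}}Y$ is
$O(Q)$. After rescaling the cells, Proposition \ref{lower} applies with
$\sigma _{\ast }=1$ and an absolute $D$. As $m/\dim E=O(Q)$, we get
$1/v(E)\leq \sqrt{2\log Q}+C\leq \tau (k)+C^{\prime }$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
It is enough to take $\eta \leq 1/10$ and to prove the bound with a fixed
multiple of $\eta $ in place of $\eta $. Put
\[
A:=C_{1}\left( \max (k,k_{0})/W\right) ^{1/(d-1)},
\]
where $C_{1}\geq 1$ is a large constant depending on $\M$. Then
\begin{equation}
A\geq \sqrt{LW},\qquad \sqrt{2\log (A^{2}/(LW))}=\tau (k)+O(1).  \label{A}
\end{equation}
If $A>L/4$, we take $E=\HH$. By the local Weyl law \cite{Hormander}, the
squares of the normalized eigenfunctions with frequency at most $\lambda $ sum
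to $c\lambda ^{d}+O(\lambda ^{d-1})$, uniformly on $\M$. Hence
$\dim \HH\asymp L^{d-1}W$ and $\sigma _{\ast }^{2}=1+O(1/W)$. Since
$L/W\leq 16A^{2}/(LW)$, the claim follows from (\ref{whole}) and (\ref{A}).
From now on we assume $A\leq L/4$.

\emph{Local waves.} Around each point choose Fermi coordinates
$x=(x_{1},x^{\prime })$ relative to a hypersurface, with uniform bounds. The
metric then has the form $dx_{1}^{2}+g^{\prime }(x;dx^{\prime })$, and we take
it to be Euclidean at the origin. For $\xi \neq 0$ in the cone
$|\xi ^{\prime }|\leq \xi _{1}/2$, let $\Theta (x,\xi )$ be the local solution
of the eikonal equation
\[
|\nabla \Theta |=|\xi |,\qquad \Theta |_{x_{1}=0}=x^{\prime }\cdot \xi
^{\prime },\qquad \partial _{x_{1}}\Theta >0.
\]
It is smooth, and homogeneous of degree one in $\xi $. The difference
$\Theta -x\cdot \xi $ vanishes with its gradient at $x=0$. When
$\xi ^{\prime }=0$ we have $\Theta =x_{1}\xi _{1}$, which together with the
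equation gives
\begin{equation}
\partial _{x^{\prime }}\Theta =O(|\xi ^{\prime }|),\qquad
\partial _{x_{1}}\Theta =|\xi |+O(|\xi ^{\prime }|^{2}/|\xi |).
\label{phase}
\end{equation}

Fix a smooth $0\leq \chi \leq 1$, compactly supported in
$(-\frac{1}{2},\frac{1}{2})^{d}$, such that $1-\chi ^{2}$ has $L^{2}$ norm at
most $\eta ^{2}/2$ on this cube. Let $r_{0}$ be small in terms of $\eta $ and
$\chi $. By Vitali's theorem, there are finitely many disjoint cubes $Q_{a}$,
centred in such charts and with sides $r_{a}\leq r_{0}$, whose union has
measure at least $1-\eta $. They do not depend on $L$. Let
\[
\Sigma :=\{\xi :\xi _{1}>0,\ |\xi ^{\prime }|\leq A,\ L+W/3\leq |\xi |\leq
L+2W/3\},
\]
and for $\xi \in \Sigma \cap (2\pi /r_{a})\mathbb{Z}^{d}$ define
\[
e_{a,\xi }(x):=\mu (Q_{a})^{-1/2}\chi (x/r_{a})e^{i\Theta (x,\xi )}.
\]
As $L\rightarrow \infty $, the number of these functions on $Q_{a}$ is
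$n_{a}=(1+o(1))(r_{a}/2\pi )^{d}|\Sigma |$. Their total number $n$ therefore
satisfies
\begin{equation}
n\asymp A^{d-1}W,\qquad n_{a}/\mu (Q_{a})\leq (1+2\eta )n,  \label{count}
\end{equation}
with constants in the first relation depending only on $\M$.

By the eikonal equation, each application of $\Delta +|\xi |^{2}$ to
$e_{a,\xi }$ enlarges the amplitude and its derivatives by a factor $O(L)$.
Hence $\Vert (\Delta +|\xi |^{2})^{N}e_{a,\xi }\Vert _{2}=O(L^{N})$ for every
$N$. For $\lambda \notin (L,L+W]$ we have
$|\lambda ^{2}-|\xi |^{2}|\geq W(\lambda +L)/3$. If $\Pi $ is the projection
onto $\HH$, the Sobolev norm of $(1-\Pi )e_{a,\xi }$ of order $j\leq N$ is
thus $O(L^{j}W^{-N})$. Since $W\geq L^{\varepsilon }$, we conclude that
\begin{equation}
\Vert \Pi e_{a,\xi }-e_{a,\xi }\Vert _{C^{1}}=O(L^{-N})\quad
\text{for every }N.  \label{quasi}
\end{equation}

\emph{Almost orthogonality.} Let
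$q:=r_{a}(\xi -\tilde{\xi})/2\pi \in \mathbb{Z}^{d}$. Put $x=r_{a}y$, and
integrate $\partial _{\xi }\Theta $ along the segment from $\tilde{\xi}$ to
$\xi $. This gives
\[
\langle e_{a,\xi },e_{a,\tilde{\xi}}\rangle =\int \chi (y)^{2}(1+\alpha
(y))\,e^{2\pi iq\cdot (y+\beta (y))}dy,
\]
where $\alpha $, $\beta $ and each of their derivatives are $O(r_{0})$,
uniformly in $\xi ,\tilde{\xi}$. Integration by parts bounds the integral by
$C_{\chi }(1+|q|)^{-d}$. For fixed $q$, it tends to a Fourier coefficient of
$\chi ^{2}$ as $r_{0}\rightarrow 0$. By Parseval's identity, for small $r_{0}$
each row of the Gram matrix of the $e_{a,\xi }$ is within $3\eta ^{2}/4$, in
Euclidean norm, of the corresponding row of the identity.

The integrals $\int e_{a,\xi }e_{a,\tilde{\xi}}\,d\mu $ are $O(L^{-N})$,
because their phases have gradient of order $L$. Together with (\ref{quasi}),
this shows that the Gram matrix $\mathbf{G}$ of the $2n$ real functions
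$\sqrt{2}\,\mathrm{Re}\,\Pi e_{a,\xi }$, $\sqrt{2}\,\mathrm{Im}\,\Pi e_{a,\xi }$
satisfies $\mathrm{Tr}(\mathbf{G}-\mathrm{Id})^{2}\leq 2n\eta ^{4}$. At most
$2n\eta ^{2}$ of its eigenvalues are therefore below $1-\eta $.

Let $U\subset \mathbb{R}^{2n}$ be spanned by the remaining eigenvectors, and
let $E\subset \HH$ consist of the combinations of our real functions with
coefficients in $U$. Then $\dim E\geq 2n(1-\eta ^{2})$, which is at least $k$
if $C_{1}$ is large. The field of $E$ is $T=\mathrm{Re}\,F$, with
\[
F:=\frac{1}{\sqrt{n}}\sum_{a,\xi }(c_{a,\xi }-ic_{a,\xi }^{\prime })\Pi
e_{a,\xi },\qquad (c,c^{\prime }):=\sqrt{\frac{2n}{\dim E}}\;
\mathbf{G}^{-1/2}\zeta ,
\]
where $\zeta $ is a standard Gaussian vector in $U$. The covariance of
$(c,c^{\prime })$ is at most $(1+\eta )^{2}\mathrm{Id}$.

\emph{Covering.} Cover each $Q_{a}$ by boxes contained in it, with side
$L/A^{2}$ in $x_{1}$ and side $1/A$ in the other directions. Altogether we
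need $O(A^{d+1}/L)$ boxes. To each of them attach the process
\[
Y(x,y_{d+1}):=\mathrm{Re}\{e^{2\pi iy_{d+1}}e^{-iLx_{1}}F(x)\},\qquad
0\leq y_{d+1}\leq 1.
\]
By (\ref{count}) and (\ref{quasi}), its variance is at most
$(1+\eta )^{2}(1+3\eta )$. By (\ref{phase}), its derivatives in $x^{\prime }$
have standard deviation $O(A)$, and its derivative in $x_{1}$ has standard
deviation $O(W+A^{2}/L)=O(A^{2}/L)$.

Outside the cubes, $F$ coincides with the same sum formed with
$\Pi e_{a,\xi }-e_{a,\xi }$. By (\ref{quasi}), this sum is negligible in
$C^{1}$ on all of $\M$, so a bounded number of further processes accounts for
it. Proposition \ref{lower} now applies with
$\sigma _{\ast }=1+3\eta $, with $D$ independent of $L$, $W$ and $k$, and with
$m/\dim E=O(A^{2}/(LW))$. In view of (\ref{A}), the proof is complete.
\end{proof}

\section{Small Suprema and Flat Functions}

\begin{proof}[Proof of (\ref{small}) and (\ref{clip})]
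Since $k\geq L/2$ and $\tau ^{2}\leq 2\log L$, we have $k\geq \tau ^{2}$ when
$\tau $ is large. Also $aI^{\prime }(a)=a^{2}-1$, so multiplying
$a\in (0,1]$ by $1+O(1/\tau )$ changes $I(a)$ by $O(1/\tau )$.

We begin with the upper bound in (\ref{small}). The second part of Proposition
\ref{upper} applies with $R\asymp L/W$. By Urysohn's inequality, the volume
radius $v^{+}$ of $K_{E}^{+}$ is then at most $1/(\tau -C)$. If
$\sup T\leq t$, then $T\in tK_{E}^{+}$ when $\Vert T\Vert _{2}\leq t$, and
$\theta \in K_{E}^{+}$ otherwise. As $K_{E}^{+}$ is convex and contains the
origin, polar coordinates give $\PP(\theta \in K_{E}^{+})\leq (v^{+})^{k}$.
Hence
\[
\PP(\sup T\leq t)\leq \PP(\Vert T\Vert _{2}\leq tv^{+})+(v^{+})^{k}\leq
2e^{-k\{I(t/\tau )-C/\tau \}},
\]
where we used (\ref{chi}) and $I(t/\tau )\leq \log \tau $.

For the lower bound, apply (\ref{low}) to the covering which led to
(\ref{whole}), increasing $m$ by a constant factor if necessary. We obtain
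$u\in [\tau ,\tau +C]$ such that
\begin{equation}
\PP(T\in uK_{E})\geq e^{-k/\tau ^{2}}.  \label{cheap}
\end{equation}
By (\ref{chi}), the event $\Vert T\Vert _{2}<1-2/\tau $ has probability at
most half of the right-hand side. With $a:=t/u\leq 1$, a change of scale gives
\begin{align*}
\PP(T\in tK_{E})& =a^{k}\,\EE\left[ e^{k(1-a^{2})\Vert T\Vert _{2}^{2}/2}\,
\mathbf{1}_{\{T\in uK_{E}\}}\right] \\
& \geq \tfrac{1}{2}\,a^{k}e^{k(1-a^{2})(1-2/\tau )^{2}/2}e^{-k/\tau ^{2}}
\geq e^{-k\{I(t/\tau )+C/\tau \}}.
\end{align*}
This proves (\ref{small}) for both $T$ and $|T|$.

Next, the $L^{2}$ distance from $T$ to $uK_{E}$ is a $k^{-1/2}$-Lipschitz
function of $\zeta $. By Gaussian concentration and (\ref{cheap}), its mean is
at most $\sqrt{2}/\tau $. If $f\in uK_{E}$ is the nearest point, then
$af\in tK_{E}$ and
\[
\Vert T-af\Vert _{2}\leq (1-a)\Vert T\Vert _{2}+\Vert T-f\Vert _{2}.
\]
This gives the upper bound in (\ref{clip}). Conversely, every $f$ satisfies
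$\Vert T-f\Vert _{2}\geq \Vert T\Vert _{2}-\langle f,\theta \rangle $. The
left-hand side of (\ref{clip}) is therefore at least $1-1/k-t\,w(E)$, and we
conclude by (\ref{vw}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We identify $E$ with $\mathbb{R}^{k}$ through its orthonormal basis.

(a) Let $t:=\sqrt{(j-1)/k}\,(\tau (k)-C)$ and
$S:=\{f\in E:\Vert f\Vert _{2}=1,\ \Vert f\Vert _{\infty }\leq t\}$. We may
assume that $S$ is not empty. For a $j\times k$ matrix $\mathbf{A}$ with
independent standard Gaussian entries, Gordon's inequality \cite{Gordon}
states that
\[
\EE\min_{f\in S}|\mathbf{A}f|\geq \frac{j}{\sqrt{j+1}}-\EE\max_{f\in
S}\langle \zeta ,f\rangle .
\]
By Theorem \ref{main}(a), the last term is at most
$t\,w(E)\sqrt{k}\leq \sqrt{j-1}$, so the right-hand side is positive. For some
realization, the kernel of $\mathbf{A}$ thus misses $S$, and it is the
required subspace.

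(b) Let $S\subset \{-1,1\}^{k}$ be the set of admissible signs, assumed not
empty. Then $\EE\max_{\epsilon \in S}\langle \zeta ,\epsilon \rangle \leq
t\,w(E)k=o(k)$. Suppose that the elements of $S$ realize all sign patterns on
a set $J$ of coordinates. We can then choose $\epsilon \in S$, depending only
on $(\zeta _{i})_{i\in J}$, which has the signs of $\zeta $ on $J$. The same
expectation is therefore at least $|J|\sqrt{2/\pi }$, and so $|J|=o(k)$. By
the Sauer--Shelah lemma, $|S|\leq \sum_{i\leq \max |J|}\binom{k}{i}=2^{o(k)}$.

(c) Put $E=\HH_{\ell }$ and $k=2\ell +1$. By Schur's lemma, $f_{\ell }$ has
mean zero and covariance $k^{-1}\mathrm{Id}$. The slicing theorem of Klartag
and Lehec \cite{KL} states that a log-concave density on $\mathbb{R}^{k}$ with
identity covariance is bounded by $C^{k}$, with $C$ absolute. The density of
$f_{\ell }$ is thus at most $(C\sqrt{k})^{k}$. Since
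$\mathrm{vol}\,B_{E}\leq (2\pi e/k)^{k/2}$, we get
\[
\PP(\Vert f_{\ell }\Vert _{\infty }\leq t)\leq (C\sqrt{k})^{k}\,
\mathrm{vol}(tK_{E})\leq \big(C\sqrt{2\pi e}\;t\,v(E)\big)^{k}.
\]
It remains to use (\ref{vw}) with $L=\ell $ and $W=1$, and then the
Borel-Cantelli Lemma.
\end{proof}

\end{document}
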